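# REDCUS: Robust Exact Dynamic Consensus of Unbounded Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EDCHO protocol tracks the average of time-varying signals and its first $m$ derivatives when the differences between the signals have a bounded $(m+1)$-th derivative, but it needs a coordinated initialization. REDCHO needs no initialization, but it fails when the signals drift apart. This article asks whether bounded differences are the price of robustness when each agent shares only its estimate of the average. We show that they are not. We propose REDCUS, a time-invariant protocol with two states per neighbor, which converges without coordinated initialization for all signals admitted by EDCHO. The result holds for Filippov solutions on any connected undirected network with ideal communication, given upper bounds on the network size and on the $(m+1)$-th derivative of the differences. Conversely, consider REDCHO with arbitrary nonlinear damping and state-dependent gains, on three or more agents. If its correct equilibria depend continuously on the signals, it cannot be robust and exact even for all constant signals.

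## 1. Introduction

In dynamic consensus, each agent of a network measures a time-varying signal and estimates the average of all the signals by communicating with its neighbors [11]. In distributed average tracking, derivatives of the average are needed as well. A protocol is *exact* if its error vanishes, and *robust* if this happens without a joint condition on the initial states. Robustness allows agents to join, leave or reset.

Linear protocols can be robust, but they leave a residual error for general signals [11]. First order sliding modes give exactness for signals with bounded derivative, provided that the internal states initially sum to zero [5]. Linear damping removes that condition when the signals, or their differences, are also bounded [7, 9]. At first order, the bound on the signals can be avoided by exchanging an internal state in addition to the estimate [8]. At arbitrary order $m$, EDCHO [2] shares a single scalar and only needs a bound on the $(m+1)$-th derivative of the signal differences. However, it requires a zero-sum initialization. REDCHO [3] adds damping to EDCHO and obtains robustness. Its convergence was recently made global, for a family of dampings, in [1].

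The damping has a cost. The assumption in [3] bounds a Hurwitz differential polynomial of the signal differences, and hence bounds the differences themselves. Thus, two vehicles with different constant velocities are admissible for EDCHO but not for REDCHO. The most recent result [1, Corollary 2] has the same two cases: either bounded differences and arbitrary initial states, or unbounded differences and a zero-sum initialization. It is natural to ask whether this choice is unavoidable when the agents share only their estimates.

We answer this question with REDCUS. Under the signal assumption of EDCHO and a known bound on the network size, its estimate of the average converges globally and exponentially, and its derivative estimates converge too (Theorem 9). To our knowledge, no earlier protocol that shares only the estimate is both robust and exact on this class, even for $m=0$. We also show that, subject to a continuity condition on the equilibria, no change of the damping or gains of REDCHO can achieve this (Theorem 11). REDCUS avoids the obstruction by moving the damped states from the agents to the links.

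The link dynamics borrow from adaptive delta modulation [10], where two parties adapt a scale from a common sign sequence and use leakage to resynchronize, and from zooming quantizers [4]. The new difficulty is that the scale must be unbounded, while flows around cycles are not determined by the dynamics. The cost of our solution is memory for each neighbor and a first order sliding mode whose gain grows with the signal differences. Noise, delays and sampling are not analyzed.

### 1.1 Notation

Let $\lceil x\rfloor^\alpha=|x|^\alpha\operatorname{sign}(x)$, with $\lceil x\rfloor^0=\operatorname{sign}(x)$ and $\operatorname{sign}(0)=0$. An *arc* $(i,j)$ is an ordered pair of neighbors. For a nonempty proper subset $S\subset\{1,\dots,n\}$, let $\partial S$ be the set of arcs $(i,j)$ with $i\in S$ and $j\notin S$, and let $\kappa_S=|S|(n-|S|)$. Then $|\partial S|\le\kappa_S\le n^2/4$. For $x\in\mathbb R^n$, write $x(S)=\sum_{i\in S}x_i$. The letter $C$ denotes constants that may depend on the parameters and the initial data, but not on time. Relations involving derivatives hold almost everywhere.

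## 2. Problem statement

Consider $n\ge2$ agents on a connected undirected graph $\mathcal G$ with adjacency coefficients $a_{ij}\in\{0,1\}$. Fix an order $m\ge0$. Agent $i$ knows a signal $u_i(t)$ and its first $m$ derivatives, the last of which is locally absolutely continuous. It produces outputs $y_{i,0},\dots,y_{i,m}$ and transmits only $y_{i,0}$. Let
$$\bar u=\frac1n\sum_{i=1}^n u_i,\qquad w_i=u_i-\bar u,\qquad z_{ij}=y_{i,0}-y_{j,0}.$$
As in [1, 2, 3], solutions are understood in the sense of Filippov [6].

**Definition (Robust exact dynamic consensus).** A protocol achieves robust EDC if, whatever initial state each agent has in its own state space, every solution exists for all $t\ge0$ and satisfies
$$\lim_{t\to\infty}\big|y_{i,\mu}(t)-\bar u^{(\mu)}(t)\big|=0,\qquad 1\le i\le n,\quad 0\le\mu\le m. \tag{1}$$

**Remark 1.** This covers finitely many connections, disconnections and resets. It suffices to take the last event as the initial time and to consider the resulting connected network.

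## 3. REDCUS

Let $M=m+1$. For each neighbor $j$, agent $i$ stores a pair $(\tau_{ij},\rho_{ij})$ in
$$\mathcal X=\{(\tau,\rho)\in\mathbb R^2:\ \rho\ge\max\{1,|\tau|\}\}.$$
This constraint is local. An agent with corrupted memory can restore it by raising $\rho$. With the abbreviations
$$\Omega_{ij}=\theta(1+|z_{ij}|),\qquad p_{ij}=\max\{1,|\tau_{ij}|\},\qquad g_{ij}=\rho_{ij}^{M}\tau_{ij},$$
the protocol is
$$
\begin{aligned}
\dot\tau_{ij}&=\Omega_{ij}\cosh^2(\tau_{ij})\big(\operatorname{sign}(z_{ij})-\tanh\tau_{ij}\big),\\
\dot\rho_{ij}&=\Omega_{ij}-(1+\Omega_{ij})\operatorname{sign}(\rho_{ij}-p_{ij}),\\
y_{i,0}&=u_i-x_i,\qquad x_i=\sum_{j=1}^n a_{ij}\,g_{ij}.
\end{aligned}\tag{2}
$$
If $m\ge1$, each agent also applies Levant's differentiator to $x_i$, from an arbitrary initial state:
$$
\begin{aligned}
\dot v_{i,\mu}&=v_{i,\mu+1}-k_\mu\lceil v_{i,0}-x_i\rfloor^{\frac{m-\mu}{m+1}},&&0\le\mu\le m,\quad v_{i,m+1}:=0,\\
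y_{i,\mu}&=u_i^{(\mu)}-v_{i,\mu},&&1\le\mu\le m.
\end{aligned}\tag{3}
$$

We use only the signal assumption of EDCHO [2, Assumption 4] and a bound on the network size.

**Assumption 1.** There are known constants $L>0$ and $N\ge n$ such that $|w_i^{(m+1)}(t)|\le L$ for all $i$ and almost all $t\ge0$.

The gains $k_\mu$ are those of Proposition 12 in Appendix A. The remaining parameter is chosen as
$$\theta\ge2N^2(3c+2L+1),\qquad c:=2m^2(m+2). \tag{4}$$
In particular, $\theta\ge4M$.

The design works as follows. The variable $\tanh\tau_{ij}$ is a linearly damped copy of $\operatorname{sign}(z_{ij})$, so the two ends of a link forget their initial mismatch. Nevertheless, $\tau_{ij}$ can take any real value. The variable $\rho_{ij}$ is a peak detector for $|\tau_{ij}|$ that decays at unit speed. It allows the flow $g_{ij}$ to move quickly through zero after it has been large. Finally, the factor $1+|z_{ij}|$, which is the same at both ends, speeds up the link during large transients. The main result is stated in Section 7, after the auxiliary results needed to prove it.

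## 4. Towards convergence of REDCUS

In Sections 4 to 6, we assume (4) and Assumption 1, and fix a solution of (2) on its maximal interval of existence. Note that (3) does not act on (2).

The right-hand side of (2) is affine in the sign terms, with continuous coefficients. Hence, along the solution, each sign is replaced by a measurable function with values in $[-1,1]$, which equals the sign when its argument is nonzero. Let $\lambda_{ij}$ be the function that replaces $\operatorname{sign}(z_{ij})$. Then
$$\lambda_{ji}=-\lambda_{ij},\qquad \sum_{(i,j)\in\mathcal C}(1-\lambda_{ij})\ge2 \tag{5}$$
for every oriented cycle $\mathcal C$ of length at least three. Indeed, the $z_{ij}$ sum to zero around $\mathcal C$, so either all of them vanish or one is negative. Therefore, (5) holds for the signs at every state, and it is preserved by limits and convex combinations.

We can now write $\dot\tau_{ij}=\Omega_{ij}F(\tau_{ij},\lambda_{ij})$, where
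$$F(\tau,\lambda)=\tfrac14\big[(1+\lambda)(1+e^{-2\tau})-(1-\lambda)(1+e^{2\tau})\big].$$
For $|\lambda|\le1$, this function is decreasing in $\tau$ and satisfies
$$F(-\tau,-\lambda)=-F(\tau,\lambda),\qquad F(\tau,1)\ge\tfrac12,\qquad \operatorname{sign}(\tau)F(\tau,\lambda)\le1. \tag{6}$$
Moreover, $\xi_{ij}:=\tanh\tau_{ij}$ satisfies
$$\dot\xi_{ij}=\Omega_{ij}(\lambda_{ij}-\xi_{ij}). \tag{7}$$

**Lemma 1.** *For every arc, $(\tau_{ij},\rho_{ij})$ remains in $\mathcal X$, $\dot\rho_{ij}\ge-1$, and*
$$\rho_{ij}(t)=\max\Big\{\rho_{ij}(0)-t,\ \max_{0\le s\le t}\big(p_{ij}(s)-(t-s)\big)\Big\}. \tag{8}$$

**Proof.** We omit the indices. By (6), $\dot p\le\Omega$, whereas $\dot\rho=1+2\Omega$ wherever $\rho<p$. Hence, $\rho\ge p$ is preserved. By (2), $\dot\rho\ge-1$, with equality wherever $\rho>p$. These facts show that $\rho(t)$ is at least the right-hand side of (8). For the converse, let $s$ be the last time in $[0,t]$ with $\rho(s)=p(s)$, or $s=0$ if there is none. Then $\rho(t)=\rho(s)-(t-s)$. ∎

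The next lemma shows that each flow moves in the correct direction, at a speed set by its scale.

**Lemma 2.** *Wherever $z_{ij}>0$,*
$$\dot g_{ij}\ge\tfrac14\Omega_{ij}\rho_{ij}^M,\qquad \dot g_{ji}\le-\tfrac14\Omega_{ij}\rho_{ji}^M.$$

**Proof.** Consider the arc $(i,j)$. We have $\dot g=\rho^M\dot\tau+M\rho^{M-1}\dot\rho\,\tau$, and $\dot\tau\ge\Omega/2$ by (6). If $\tau\ge0$, then $\dot\rho\,\tau\ge-\rho$ by Lemma 1. If $\tau<0$, then $\dot p\le0$. Since $\dot\rho=-1$ on $\{\rho>p\}$ and $\dot\rho=\dot p$ almost everywhere on $\{\rho=p\}$, this gives $\dot\rho\,\tau\ge0$. In both cases,
$$\dot g\ge\rho^M(\Omega/2-M)\ge\rho^M\Omega/4.$$
The second inequality follows from the symmetry $(\tau,z)\mapsto(-\tau,-z)$. ∎

We call a link *matched* if $\tau_{ij}=-\tau_{ji}$ and $\rho_{ij}=\rho_{ji}$. Define
$$\delta_{ij}=\tau_{ij}+\tau_{ji},\qquad R(t)=\max_{(i,j)}\ \max_{0\le s\le t}\rho_{ij}(s),$$
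and let $K$ be the largest of the numbers $|\delta_{ij}(0)|$ and $|\rho_{ij}(0)-\rho_{ji}(0)|$ over all arcs.

**Lemma 3.** *For every arc, $|\delta_{ij}|\le K$ and $|\rho_{ij}-\rho_{ji}|\le K$. Moreover,*
$$|\delta_{ij}(t)|\le2e^{-\theta t+2R(t)},\qquad |g_{ij}+g_{ji}|\le R^M\big(|\delta_{ij}|+M|\rho_{ij}-\rho_{ji}|\big). \tag{9}$$

**Proof.** Since $\Omega_{ij}=\Omega_{ji}$, equations (5) and (6) give
$$\dot\delta_{ij}=\Omega_{ij}\big[F(\tau_{ij},\lambda_{ij})-F(-\tau_{ji},\lambda_{ij})\big].$$
As $F$ is decreasing in $\tau$, $|\delta_{ij}|$ is nonincreasing. The bound on $\rho_{ij}-\rho_{ji}$ follows from (8) and $|p_{ij}-p_{ji}|\le|\delta_{ij}|$.

By (7), $|\xi_{ij}+\xi_{ji}|\le2e^{-\theta t}$. The first bound in (9) then follows from
$$|\delta_{ij}|\le|\sinh\delta_{ij}|=|\xi_{ij}+\xi_{ji}|\cosh\tau_{ij}\cosh\tau_{ji}.$$
The second follows from $g_{ij}+g_{ji}=\rho_{ij}^M\delta_{ij}+(\rho_{ji}^M-\rho_{ij}^M)\tau_{ji}$ and $|\tau_{ji}|\le R$. ∎

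The bound (9) is useful only if $R$ grows slowly. On graphs with cycles this is not evident, because the outputs do not depend on circulating flows and the solutions need not be unique. The following lemma limits the circulations of every solution.

**Lemma 4.** *There is a constant $\tau_*\ge0$ such that, at every time, each oriented cycle of length at least three contains an arc with $\tau_{ij}\le\tau_*$.*

**Proof.** For such a cycle $\mathcal C$, let $B=\sum_{\mathcal C}(1-\xi_{ij})>0$ and $\zeta=\sum_{\mathcal C}|z_{ij}|$. We have
$$\sum_{\mathcal C}|z_{ij}|(1-\lambda_{ij})=\sum_{\mathcal C}(|z_{ij}|-z_{ij})=\zeta.$$
Hence, by (5) and (7),
$$\dot B=\sum_{\mathcal C}\Omega_{ij}(1-\lambda_{ij})-\sum_{\mathcal C}\Omega_{ij}(1-\xi_{ij})\ge\theta(2+\zeta)-\theta(1+\zeta)B.$$
Thus $B(t)\ge\min\{1,B(0)\}$, and some arc of $\mathcal C$ has $1-\tanh\tau_{ij}\ge\min\{1,B(0)\}/n$. Since there are finitely many cycles, the claim follows. ∎

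We now split the output error into a consensus error and a mismatch term. Let $f_{ij}=(g_{ij}-g_{ji})/2=-f_{ji}$, and
$$e_i=w_i-\sum_j a_{ij}f_{ij},\qquad \varepsilon_i=\tfrac12\sum_j a_{ij}(g_{ij}+g_{ji}),\qquad \eta=\max_i|\varepsilon_i|.$$
Then $\sum_i e_i=0$, and
$$y_{i,0}-\bar u=e_i-\varepsilon_i,\qquad e(S)=w(S)-\sum_{(i,j)\in\partial S}f_{ij}. \tag{10}$$
The consensus error is measured by
$$V=\max_S\frac{e(S)}{\kappa_S},$$
where $S$ ranges over the nonempty proper subsets of agents. Passing to complements shows that $|e(S)|\le\kappa_SV$ for every $S$. In particular, $|e_i|\le(n-1)V$.

**Lemma 5.** *For almost every $t$ with $V>2\eta$, and every $S$ that attains the maximum in $V$ at that time,*
$$\dot V\le\frac{\dot w(S)}{\kappa_S}-(3c+2L+1)(1+V)\,r^M,\qquad r:=\max_{(i,j)\in\partial S}\max\{\rho_{ij},\rho_{ji}\}\ge1. \tag{11}$$

**Proof.** Let $\ell=|S|$, $i\in S$ and $j\notin S$. Compare $e(S)=V\ell(n-\ell)$ with
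$$e(S\setminus\{i\})\le V(\ell-1)(n-\ell+1),\qquad e(S\cup\{j\})\le V(\ell+1)(n-\ell-1),$$
which also hold when these sets are empty or full. This gives $e_i\ge V(n-2\ell+1)$ and $e_j\le V(n-2\ell-1)$. Therefore, $z_{ij}\ge2V-2\eta>V$ on every arc of $\partial S$.

The set $\partial S$ is nonempty because $\mathcal G$ is connected. By Lemma 2,
$$\sum_{(i,j)\in\partial S}\dot f_{ij}\ge\frac{\theta}{8}(1+V)r^M.$$
The locally absolutely continuous function $V-e(S)/\kappa_S$ has zero derivative almost everywhere on its zero set. The result follows from (10), $\kappa_S\le N^2/4$ and (4). ∎

## 5. Convergence of the link mismatch

In this section we bound the growth of the link states and deduce that $\eta$ vanishes. Let
$$\omega(t)=1+\max_i\ \operatorname*{ess\,sup}_{0\le s\le t}\big(|w_i(s)|+|\dot w_i(s)|\big).$$

**Lemma 6.** *The solution exists for all $t\ge0$, and $R(t)\le C\omega(t)^{1/(m+2)}$. In particular, $R(t)=O\big(t^{(m+1)/(m+2)}\big)$.*

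**Proof.** By Lemma 3, $\eta\le CR^M$. By (11), $\dot V\le\omega-V$ wherever $V>2\eta$. Since $R$ and $\omega$ are nondecreasing,
$$V\le C(\omega+R^M). \tag{12}$$

Next we bound the flows at a fixed time. Call an arc *heavy* if $f_{ij}>(\tau_*+K)R^M$. An arc with $\tau_{ij}\le\tau_*$ has $-\tau_{ji}\le\tau_*+K$, so it is not heavy. By Lemma 4 and the antisymmetry of $f$, the heavy arcs contain no directed cycle.

Let $(a,b)$ be heavy. Let $S$ consist of $a$ and all agents from which $a$ can be reached along heavy arcs. Then $b\notin S$, and no heavy arc enters $S$. Thus $f_{ij}\ge-(\tau_*+K)R^M$ on all of $\partial S$, and (10) gives
$$f_{ab}\le|w(S)|+\kappa_SV+\kappa_S(\tau_*+K)R^M.$$
Combining this with (12), the antisymmetry of $f$ and Lemma 3, we obtain, for every arc,
$$|g_{ij}|\le C(\omega+R^M). \tag{13}$$

Suppose that $R(t)>R(0)$. By (8), there are an arc and a time $s\le t$ with $|\tau_{ij}(s)|=\rho_{ij}(s)=R(t)$. At that time, $|g_{ij}(s)|=R(t)^{M+1}$. Hence, (13) yields
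$$R(t)^{M+1}\le C\big(\omega(t)+R(t)^M\big),$$
which implies $R\le C\omega^{1/(M+1)}$. The states of (2) are therefore bounded on bounded time intervals, so the solution is global. Finally, Assumption 1 gives $\omega(t)=O(t^{m+1})$. ∎

**Lemma 7.** *For every $\theta'\in(0,\theta)$, $\eta(t)=o(e^{-\theta't})$. If all links are matched at $t=0$, then $\eta\equiv0$.*

**Proof.** By Lemma 6, $R(t)=o(t)$. When $t>R(t)$, the term $\rho_{ij}(0)-t$ in (8) is negative, and so are the terms with $s<t-R(t)$. None of them attains the maximum. Hence, by (9),
$$|\rho_{ij}(t)-\rho_{ji}(t)|\le\max_{t-R(t)\le s\le t}|\delta_{ij}(s)|\le2e^{-\theta t+(\theta+2)R(t)}.$$
The second bound in (9) now gives $\eta(t)\le e^{-\theta t+o(t)}$. The last statement is Lemma 3 with $K=0$. ∎

## 6. Convergence of the consensus error

The term $\dot w(S)$ in (11) may be unbounded. However, $w(S)$ can move fast only if it was recently large. In that case, either $V$ was large or some link of $\partial S$ carried a large flow, which its peak detector still remembers. The next proof makes this precise and ends with a Razumikhin-type argument.

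**Lemma 8.** *For every $\theta'\in(0,\theta)$, $V(t)\le e^{-\theta't}$ for all sufficiently large $t$. If $\eta\equiv0$, then $V$ reaches zero in finite time and stays there.*

**Proof.** Let $\bar V(t)=\max_{t/2\le s\le t}V(s)$. By Lemmas 6 and 7, there is $t_1>0$ such that $R(t)\le t/2$ and $\eta(t)\le1$ for $t\ge t_1$.

Take $t\ge t_1$ with $V(t)>2\eta(t)$. Let $S$ and $r$ be as in Lemma 5, and set $T=r/(M+1)\le t/2$. Since $\dot\rho\ge-1$, both ends of every link of $\partial S$ satisfy $\rho\le r+T$ on $[t-T,t]$. On this interval, their flows are therefore bounded by
$$r^{M+1}\Big(1+\frac1{M+1}\Big)^{M+1}\le3r^{M+1}.$$
By (10), $|w(S)|\le\kappa_S\big(3r^{M+1}+\bar V(t)\big)$ on $[t-T,t]$. Moreover, the $(m+1)$-th derivative of $w(S)$ is bounded by $\kappa_SL$. Proposition 13 in Appendix B, with $2m^2/T=c/r$ and $r\ge1$, gives
$$\frac{|\dot w(S)|}{\kappa_S}\le\frac cr\big(3r^{M+1}+\bar V\big)+2LT^m\le r^M\big(3c+2L+c\bar V\big).$$
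Substituting in (11), we get $\dot V\le r^M\big(-1+c(\bar V-3V)\big)$. Consequently, for $t\ge t_1$,
$$V>2\eta\quad\text{and}\quad c(\bar V-3V)\le\tfrac12\qquad\Longrightarrow\qquad\dot V\le-\tfrac12. \tag{14}$$

First, $V$ is bounded. Let $V_0=\max\{2,\max_{[0,t_1]}V\}$. If $V$ exceeded $V_0$, there would be $t_1\le t_2<t_3$ with $V(t_2)=V_0$, $V>V_0$ on $(t_2,t_3]$, and $V\le2V_0$ on $[0,t_3]$. But then (14) applies on $(t_2,t_3]$, which is a contradiction.

Second, $V\to0$. Suppose that $V_\infty:=\limsup_{t\to\infty}V>0$. For large $t$, we have $\bar V\le3V_\infty/2$ and $2\eta\le V_\infty/2$. Then (14) applies whenever $V>V_\infty/2$. Hence, $V\le V_\infty/2$ eventually, which is again a contradiction.

Finally, $c\bar V\le1/2$ for large $t$, so that $V>2\eta$ alone implies $\dot V\le-1/2$. This proves the claim for $\eta\equiv0$. In general, Lemma 7 shows that $2\eta\le e^{-\theta't}$ and $\theta'e^{-\theta't}\le1/4$ for large $t$. From then on, $V-e^{-\theta't}$ decreases at a rate of at least $1/4$ while it is positive. ∎

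## 7. Convergence of REDCUS

We can now state the main result.

**Theorem 9.** *Let $\mathcal G$ be connected and undirected, let $m\ge0$, and let Assumption 1 hold. Choose $\theta$ as in (4) and, if $m\ge1$, choose $k_0,\dots,k_m$ as in Proposition 12. Then, for all initial states with $(\tau_{ij},\rho_{ij})\in\mathcal X$, every Filippov solution of (2)–(3) exists for all $t\ge0$, and the following hold.*

1. *The limits (1) hold, so REDCUS achieves robust EDC. Moreover, $|y_{i,0}-\bar u|=O(e^{-\theta't})$ for every $\theta'\in(0,\theta)$.*
2. *If all links are initially matched, then $y_{i,\mu}=\bar u^{(\mu)}$ for all $i$ and $\mu$ after a finite time.*
3. *The link states are $O\big(t^{(m+1)/(m+2)}\big)$. They are bounded if the differences $w_i$ are bounded.*

**Proof.** Solutions of (2) are global by Lemma 6. So are those of (3), whose right-hand side grows at most linearly in $v$. By (10),
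$$|y_{i,0}-\bar u|\le(n-1)V+\eta.$$
Lemmas 7 and 8 then prove the statements about $y_{i,0}$ in items 1 and 2.

The input of (3) is $x_i=w_i-(y_{i,0}-\bar u)$. It is a signal whose $(m+1)$-th derivative is bounded by $L$, plus a perturbation that tends to zero. For any $\epsilon>0$, apply Proposition 12 from a time after which the perturbation is at most $\epsilon$. This shows that, for $1\le\mu\le m$,
$$y_{i,\mu}-\bar u^{(\mu)}=w_i^{(\mu)}-v_{i,\mu}\to0.$$
In the matched case, the perturbation vanishes after a finite time, and we can take $\epsilon=0$.

The first part of item 3 is Lemma 6. If the $w_i$ are bounded, then so are the $\dot w_i$, by Proposition 13 with $T=1$. Thus $\omega$, and hence $R$, is bounded. ∎

**Remark 2.** Suppose that the links are matched and that each new link starts from $(\tau,\rho)=(0,1)$ at both ends. Then connections and disconnections keep all links matched, and item 2 gives finite-time recovery after the last event. Item 1 also covers resets and memory faults that the neighbors do not detect.

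**Remark 3.** REDCUS also covers the signals admitted by REDCHO. The assumption in [3] is that $\big|\prod_{\mu=0}^m(\tfrac{d}{dt}+\gamma_\mu)\,w_i\big|\le L_0$, with all $\gamma_\mu>0$. Each filter $s/(s+\gamma_\mu)$ has peak gain two. Hence, for any $L>2^{m+1}L_0$, Assumption 1 holds from some time on. Theorem 9 applies from that time, because the existence argument in Lemma 6 does not use the bound on $w_i^{(m+1)}$.

## 8. Protocols without link memory

This section explains why the states were moved to the links. First, the restriction of REDCHO to bounded differences is a property of the protocol and not of its analysis.

**Proposition 10.** *For any gains and any dampings $\gamma_0,\dots,\gamma_m>0$, if some $u_i-u_j$ is unbounded, then the output disagreement of REDCHO is unbounded.*

**Proof.** The state of each agent in REDCHO obeys a linear system with eigenvalues $-\gamma_\mu$. Its input is bounded when the $z_{ij}$ are bounded. In that case, the states are bounded, and so is $u_i-u_j=z_{ij}+x_{i,0}-x_{j,0}$. ∎

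One might try to repair this with nonlinear damping, or with gains that grow with the state. To include both, consider protocols that, for constant signals, take the form
$$
\begin{aligned}
\dot x_i&=h_i\Big(x_i,u_i,\sum_ja_{ij}\varphi(z_{ij})\Big)+b_i(x_i,u_i)\sum_ja_{ij}\operatorname{sign}(z_{ij}),\\
y_{i,0}&=u_i-x_{i,0}.
\end{aligned}\tag{15}
$$
Here $x_i$ is a vector of any finite dimension, with first component $x_{i,0}$. The vector functions $h_i$, $b_i$ and $\varphi$ are continuous, $\varphi(0)=0$, and $b_i$ is nowhere zero. Both EDCHO and REDCHO have this form. Let $\mathcal H=\{u\in\mathbb R^n:\bar u=0\}$.

**Theorem 11.** *Let $n\ge3$. Suppose that, for every constant $u\in\mathcal H$, (15) has a Filippov equilibrium $x(u)$ with all $y_{i,0}=0$, and that $x(u)$ is continuous in $u$. Then, for some constant signals with $\bar u\ne0$, (15) also has an equilibrium with all $y_{i,0}=0$. In particular, it does not achieve robust EDC for all constant signals.*

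**Proof.** Let $\mathcal Z$ be the convex hull of the vectors $\big(\sum_ja_{ij}\operatorname{sign}(y_i-y_j)\big)_{i=1}^n$, over all $y\in\mathbb R^n$ with distinct entries. This set is bounded, is contained in $\mathcal H$, and depends only on $\mathcal G$. Near a state with zero outputs, every ordering of the outputs occurs on a set of positive measure. Hence, such a state is an equilibrium if and only if there is $I\in\mathcal Z$ with
$$h_i(x_i,u_i,0)+b_i(x_i,u_i)I_i=0,\qquad1\le i\le n. \tag{16}$$
Since $b_i\neq0$, the vector $I(u)$ associated with $x(u)$ is unique and continuous in $u$. Assume that the conclusion is false.

First, $I_i(u)$ determines $u_i$. Indeed, let $I_i(u)=I_i(u')$. In the equilibrium for $u$, replace the pair $(x_i,u_i)$ of agent $i$ by the corresponding pair for $u'$. The outputs are still zero, and (16) still holds with $I(u)$. The new average is $(u_i'-u_i)/n$, so $u_i'=u_i$.

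Second, $u_i$ determines $I_i(u)$. Otherwise, there are $u,u'\in\mathcal H$ with $u_i=u_i'$ and $I_i(u)<\beta<I_i(u')$ for some $\beta$. These inequalities persist for $u+d$ and $u'+d$, where $d\in\mathcal H$ is small and $d_i\ne0$. Then $I_i$ takes the value $\beta$ on both segments $[u,u']$ and $[u+d,u'+d]$. This contradicts the first step.

Therefore, $I_i(u)=A_i(u_i)$ for bounded injective functions $A_i:\mathbb R\to\mathbb R$. Take $u=(a,a',-a-a',0,\dots,0)$ in the identity $\sum_iA_i(u_i)=0$. It follows that $A_1(a)+A_2(a')$ depends only on $a+a'$, so $A_1-A_1(0)$ is additive. A bounded additive function is zero, which contradicts injectivity. ∎

The theorem does not cover protocols whose correct equilibria cannot be chosen continuously, or that have no such equilibria. REDCUS is not of the form (15), because it applies a nonlinear map to each link state before summing.

## 9. Examples

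The following examples are analytical.

**Example 1.** Consider the path $1-2-3$ with $u=(t,0,-t)$. Assumption 1 holds for every $m\ge1$ and $L>0$. By Proposition 10, the disagreement of REDCHO is unbounded for every tuning. In EDCHO, a unit error in the initial value of $x_{1,m}$ leaves an error of magnitude $t^m/(3\,m!)$ in the mean of the outputs $y_{i,0}$. In contrast, REDCUS converges from every initial state by Theorem 9.

One exact solution for $t\ge1$ has matched links and
$$\tau_{12}=\tau_{23}=\rho_{12}=\rho_{23}=t^{1/(m+2)},$$
so that $g_{12}=g_{23}=t$. It also shows the cost of the design. The coefficient of the sign term in $\dot\tau_{12}$ grows like $\exp\big(2t^{1/(m+2)}\big)$.

**Example 2.** Let $m\ge1$, and consider two agents with
$$u_1=-u_2=(1+t)^{m+1}\sin\log(1+t).$$
The $(m+1)$-th derivative is a fixed combination of $\sin\log(1+t)$ and $\cos\log(1+t)$, so Theorem 9 applies. The signal crosses zero at the times $t_k=e^{k\pi}-1$, with speed $(1+t_k)^m$.

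This example shows the role of the peak detector. Suppose that the flow were $\Psi(\tau)$, for a fixed odd, increasing, continuously differentiable $\Psi$. On a matched link, zero tracking error around $t_k$ would require $\tau(t_k)=0$ and $(1+t_k)^m\le\theta\Psi'(0)$. This fails for large $k$.

## 10. Conclusions

Bounded signal differences are not necessary for robust exact dynamic consensus when agents share only their estimates. With known bounds $N$ and $L$ and ideal communication, REDCUS combines the signal class of EDCHO with the robustness of REDCHO, at any order and on any connected undirected graph. Within the structure (15), this combination is impossible for three or more agents if the correct equilibria depend continuously on the signals. It remains open whether the same guarantees can be obtained with a switching gain that grows only polynomially in the signal differences, or with high order sliding modes on the links to reduce chattering.

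## Appendix A. Levant's differentiator

**Proposition 12** ([12, Theorems 5 and 6], in non-recursive form). *For every $m\ge1$ and $L>0$, there are gains $k_0,\dots,k_m>0$ and constants $c_0,\dots,c_m$ with the following property. Let the input of the differentiator in (3) be $\phi+\nu$, where $\phi^{(m)}$ has Lipschitz constant $L$ and $\nu$ is measurable with $|\nu|\le\epsilon$, for some $\epsilon\ge0$. Then, from every initial state and after a finite time,*
$$|v_\mu-\phi^{(\mu)}|\le c_\mu\,\epsilon^{\frac{m+1-\mu}{m+1}},\qquad0\le\mu\le m.$$

## Appendix B. A one-sided derivative bound

The following is a standard inequality of Landau–Kolmogorov type.

**Proposition 13.** *Let $\phi^{(m)}$ have Lipschitz constant $\Lambda$, and let $|\phi|\le A$ on $[t-T,t]$. If $\dot\phi(t)$ exists, then*
$$|\dot\phi(t)|\le\frac{2m^2}{T}A+2\Lambda T^m.$$

**Proof.** The case $m=0$ is immediate. For $m\ge1$, let $P$ be the Taylor polynomial of $\phi$ of degree $m$ at $t$. Then $\dot P(t)=\dot\phi(t)$, and $|P|\le A+\Lambda T^{m+1}/(m+1)!$ on $[t-T,t]$. Markov's inequality states that $\max|\dot P|\le(2m^2/T)\max|P|$ for polynomials of degree at most $m$ on an interval of length $T$. The result follows from $m^2\le(m+1)!$. ∎
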